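\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\BReg}{\mathrm{BReg}}
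\newcommand{\PS}{\phi^{\mathrm{PS}}}

\begin{document}
\title{\bf Posterior Sampling for Latent and Regime-Switching MDPs:\\ Two Hidden Modes Are Learnable, Three Switching Modes Are Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many decision problems would be MDPs but for a hidden mode that the agent cannot influence. We consider episodic problems in which the mode follows an unknown Markov chain, and we determine for which numbers of modes polynomial regret is possible without any observability, separation or mixing assumption. With two modes, posterior sampling has Bayesian regret $\Ot(H^4S^3A^{1.5}\sqrt K)$ under every prior, where $S,A,H,K$ are the numbers of visible states, actions, steps and episodes. With three modes, no algorithm has regret $\mathrm{poly}(S,A,H)K^{1-c}$ for any $c>0$. The upper bound covers latent MDPs with two contexts, where the best rate with a polynomial prefactor was $K^{2/3}$, and answers a question of Kwon, Mannor, Caramanis and Efroni in that case. It extends to more modes under a scale-free condition, and to any number of independent binary modes under no condition.
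\end{abstract}

\section{Introduction}

The theory of online learning in Markov decision processes (MDPs) supposes that the agent sees everything that affects its future. Often one variable is missing, such as the type of a customer, an undiagnosed condition, or the regime of a market. The agent's actions determine how much it learns about this variable, but they do not change it. When the variable follows its own Markov chain, the model is a \emph{hidden-mode} or \emph{regime-switching} MDP \citep{choi}. When it is drawn once per episode and stays fixed, the model is a \emph{latent MDP} (LMDP), and the modes are called contexts \citep{kwon21a}.

Both are partially observable MDPs (POMDPs), which in general need exponentially many episodes even with two hidden states. The usual remedy is to assume that observations reveal the hidden state to a fixed degree. This is restrictive here, since many actions may say little or nothing about the mode. \citet{kwon24} showed that LMDPs with a fixed number $M$ of contexts need no such assumption if the goal is to find a near-optimal policy. Their algorithm switches between policies within an episode, which can cost constant regret per episode, so it yields a rate of $K^{2/3}$. They asked whether regret $\mathrm{poly}(S,A)^M\sqrt K$ is attainable. To our knowledge this was unknown even for $M=2$. It does not follow from polynomial sample complexity: multi-step revealing POMDPs have the latter, and yet force the rate $K^{2/3}$ \citep{chen23}.

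In this paper, we study hidden-mode MDPs with an idea from the analysis of posterior sampling by \citet{tang}. Their index change argument handles a sum of exponentially many absolute values of linear forms by fixing their signs, and pays only for the dimension of the forms. They obtain low-dimensional forms from a revealing assumption. We construct such forms without one. The reason is that a binary mode is revealed by an action to the same extent that the action moves the agent's belief about it.

Our \textit{main contributions} are as follows. (i) For two modes, we show that posterior sampling has polynomial $\sqrt K$ regret with no further assumption. This answers the question of \citet{kwon24} for $M=2$. (ii) For three modes, we show that no polynomial sublinear regret bound exists. Hence hidden-mode MDPs admit polynomial regret exactly when $M\le2$. (iii) We prove the upper bound for any $M$ under a condition that allows uninformative and arbitrarily weak observations. (iv) We extend it, with no condition, to $N$ independent binary modes, with regret polynomial in $N$ (Appendix \ref{app:many}). We do not resolve the question of \citet{kwon24} for unrestricted LMDPs with $M\ge3$, because our lower bound uses a mode that switches.

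\section{Related Literature on Latent and Regime-Switching MDPs}

\citet{kwon21a} showed that LMDPs need a number of episodes exponential in $M$. They obtained $\sqrt K$ regret when the context is disclosed after each episode, a result sharpened by \citet{zhou23}. \citet{chen24} studied contexts that are separated from one another. We assume neither disclosure nor separation. \citet{kwon21b} gave a polynomial sample complexity bound for two contexts that differ only in their rewards. The closest work to ours is \citet{kwon24}, whose bound for general LMDPs is $(MSAH\log(1/\epsilon))^{O(M)}/\epsilon^2$.

For switching modes, \citet{zhou21} obtained $\Ot(T^{2/3})$ regret over $T$ steps of a bandit problem, under rank and positivity conditions. \citet{russo25} obtained $\Ot(\sqrt T)$ for average-reward POMDPs under conditions of the same kind. \citet{li26} treated contextual bandits whose hidden chain forgets exponentially fast. These works concern a single trajectory, whereas our setting is episodic.

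For episodic POMDPs, polynomial $\sqrt K$ regret is known when the observation at every step is $\alpha$-revealing \citep{liu22,chen23,tang}. These bounds diverge as $\alpha\to0$. The assumption-free $\sqrt K$ bound of \citet{tang} is exponential in $H$.

Our proof takes the sign argument and the likelihood quantization from \citet[Propositions A.2 and C.1]{tang}; a related sign argument appears in \citet{chen22}. We apply them within the information-theoretic framework of \citet{russo16}, in the decoupled form of \citet{zhang22}. Our linearization is a form of output injection, a standard device in the design of nonlinear observers \citep{krener}.

\section{Preliminaries}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, and $\one\{\cdot\}$ for an indicator. For distributions on a finite set, $\|p-q\|_{\mathrm{TV}}=\frac12\|p-q\|_1$ and $\dH(p,q)=\|\sqrt p-\sqrt q\|_2$. We use the standard inequalities $\|p-q\|_1\le2\dH(p,q)$ and $\dH^2(p,q)\le\mathrm{KL}(p\|q)$. The symbol $\Ot$ hides absolute constants and logarithmic factors.

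\textbf{The Environment Model.} A hidden-mode MDP has visible states $\cS$, actions $\cA$, modes $[M]$ and horizon $H$, with $|\cS|=S$ and $|\cA|=A$. An episode starts at a fixed $s_1$, with a mode $z_1\sim b_1$. At step $h\in[H]$ the agent chooses $a_h$, and then, independently,
\[
s_{h+1}\sim P_h(\cdot\mid s_h,a_h,z_h),\qquad z_{h+1}\sim T_h(\cdot\mid z_h).
\]
The agent sees $s_{h+1}$ and receives $r_h(s_h,a_h,s_{h+1})\in[0,1]$. It never sees a mode. Let $\bT_h$ be the column-stochastic matrix of $T_h$; we may take $\bT_H=\bI$. LMDPs are the case where every $\bT_h=\bI$.

We call $x=(h,s,a)$ a \emph{site}, and write $x_h=(h,s_h,a_h)$. Let $\bP_x$ be the $S\times M$ matrix with columns $P_{x,m}=P_h(\cdot\mid s,a,m)$. The \emph{width} of $x$ is $\omega_x=\max_{m,m'}\|P_{x,m}-P_{x,m'}\|_1$.

Let $\varPi$ be the finite set of deterministic history-dependent policies. A trajectory is $\tau=(s_1,a_1,\dots,a_H,s_{H+1})$.

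\textbf{Learning Agent's Prior Knowledge.} The agent knows $\cS,\cA,M,H,r$, but not $\theta=(b_1,T,P)$. The true parameter $\theta^*$ is drawn from a known, arbitrary prior $\nu^1$ on a Borel set $\varTheta$. We write $\Pr^\pi_\theta$ for the law of $\tau$, $V^\pi_\theta$ for the expected total reward, and $V_\theta^*=\max_{\pi\in\varPi}V^\pi_\theta$.

\textbf{Objectives.} In episode $k$, a learning algorithm $\phi$ draws a policy $\pi^k$ using the data $\cD_k=(\pi^j,\tau^j)_{j<k}$ and observes $\tau^k\sim\Pr^{\pi^k}_{\theta^*}$. Its Bayesian regret is
\[
\BReg(\phi,K)=\E\Big[\sum_{k=1}^K\big(V^*_{\theta^*}-V^{\pi^k}_{\theta^*}\big)\Big].
\]

\textbf{The Algorithm.} We analyze ordinary posterior sampling, denoted $\PS$, with no added exploration. Our guarantees are statistical: we assume exact sampling and planning.

\begin{algorithm}[ht]
\caption{Posterior sampling}
\begin{algorithmic}
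\FOR{$k=1$ to $K$}
\STATE Draw $\tilde\theta^k$ from the posterior $\nu^k$ of $\theta^*$ given $\cD_k$
\STATE Run $\pi^k\in\arg\max_{\pi\in\varPi}V^\pi_{\tilde\theta^k}$, breaking ties in a fixed order, and record $\tau^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Assumptions on the Environment.} For two modes we make none. For more modes we use the following.

\begin{assumption}[$\kappa$-balanced, $\kappa\ge1$]\label{as:bal}
For every $\theta\in\varTheta$ and every site $x$ with $\omega_x>0$, there is an $M\times S$ matrix $\bL_x$ such that $\bL_x\bP_x=\bI$ and
\[
\|\bL_xv\|_1\le\frac{2\kappa}{\omega_x}\|v\|_1\qquad\text{whenever }\one^Tv=0.
\]
\end{assumption}

A site may distinguish the modes as weakly as it likes, or not at all, provided it does so comparably in all directions. Among the admissible matrices we take the one of least Frobenius norm, which is a Borel function of $\theta$.

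\begin{lemma}\label{lem:two}
If $M=2$, Assumption \ref{as:bal} holds with $\kappa=1$.
\end{lemma}
\begin{proof}
Let $B=\{s:P_{x,1}(s)>P_{x,2}(s)\}$, so that $P_{x,1}(B)-P_{x,2}(B)=\omega_x/2$. Put
\[
(\bL_xv)_1=\frac{2}{\omega_x}\big(v(B)-P_{x,2}(B)\one^Tv\big),\qquad(\bL_xv)_2=\one^Tv-(\bL_xv)_1.
\]
Then $\bL_x\bP_x=\bI$. If $\one^Tv=0$, then $\|\bL_xv\|_1=4|v(B)|/\omega_x\le2\|v\|_1/\omega_x$.
\end{proof}

\section{Main Results}

We first state the results that need no assumption.

\begin{theorem}\label{thm:two}
For hidden-mode MDPs with two modes and any prior,
\[
\BReg(\PS,K)\le\Ot\big(H^4S^3A^{1.5}\sqrt K\big).
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}.

\begin{remark}
It is essential that the actions do not affect the mode. Otherwise two hidden states already force regret $\Omega(\sqrt{A^{H-1}K})$ for $K\ge A^{H-1}$ \citep[Proposition 4.3]{tang}.
\end{remark}

The number of modes cannot be increased either.

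\begin{proposition}\label{prop:lower}
For all $A,H\ge2$ and $K\ge1$, there is a prior on hidden-mode MDPs with three modes and $S=2A$ such that every algorithm satisfies
\[
\BReg(\phi,K)\ge\frac1{24}\min\Big\{5^{-(H-1)}K,\ \sqrt{(A/3)^{H-1}K}\Big\}.
\]
The chain of modes is known and time-homogeneous. Consequently, there are no constants $C,c>0$ such that regret $(SAH)^CK^{1-c}$ is attainable for all three-mode problems.
\end{proposition}

The proof is in Appendix \ref{app:lower}. Next, we state the bound for balanced models.

\begin{theorem}\label{thm:bal}
Under Assumption \ref{as:bal}, for any $M$ and any prior,
\[
\BReg(\PS,K)\le\Ot\Big(\kappa M^{1.5}H^4S^2A\sqrt{(M+S^2A)K}\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. It also applies when $\varPi$ is replaced by any nonempty subset, in both the algorithm and the regret.

Finally, we pass to worst-case regret.

\begin{corollary}\label{cor:worst}
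In each of Theorems \ref{thm:two} and \ref{thm:bal}, there is an algorithm whose expected regret satisfies the stated bound for every fixed $\theta^*\in\varTheta$. In particular, LMDPs with two contexts, whose initial states, transitions and rewards may all depend on the context, admit worst-case regret $\Ot(H^4(SR)^3A^{1.5}\sqrt K)$, where $R$ is the number of possible reward values.
\end{corollary}
\begin{proof}
There are finitely many deterministic $K$-episode algorithms. By the minimax theorem, some mixture of them has worst-case regret equal to the supremum, over finitely supported priors, of the least Bayesian regret. The theorems bound this supremum. For LMDPs, append the last reward to the visible state, and add an initial step that draws the starting state.
\end{proof}

\section{Proof Outline}

\subsection{Regret Lower Bound}
We build a combination lock \citep{krish} in which the agent cannot touch the hidden state. With three modes, the belief has two degrees of freedom, and a signal can be stored in the one that observations ignore. The chain of modes erases this signal at every step, unless the agent has just used the one action that measures the other degree of freedom. All actions return fair coin flips, so the agent cannot tell which action this is. The measurement also shifts the belief in a way that would give the action away, and we adjust the next measurement to cancel that shift.

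\subsection{Regret Upper Bound}
Consider two static contexts, and let $b$ be the belief in the first. After a transition that has probabilities $p_1\neq p_2$ in the two contexts, the belief changes by
\[
\frac{bp_1}{q}-b=\frac{(q-p_2)(p_1-q)}{(p_1-p_2)\,q},\qquad\text{where }q=bp_1+(1-b)p_2.
\]
The right side involves the past only through the prediction $q$. If a model $\theta$ fits the data, its predictions are close to those of $\theta^*$. Substituting the latter turns the filter of $\theta$ into a sum of features of $\theta^*$, with coefficients that depend on $\theta$. An error $\delta$ in $q$ causes an error $\delta/|p_1-p_2|$ in $b$, but the increment is itself proportional to $p_1-p_2$, so the small factor cancels. This fails when $\delta$ is much larger than $|p_1-p_2|$, and we remove those steps with a gate. The result is the following lemma, proved in Appendix \ref{app:lin}.

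\begin{lemma}[Linearization]\label{lem:lin}
Suppose Assumption \ref{as:bal} holds. Fix $\theta^*$ and a distribution $\mu$ on $\varPi$, and put $\eta(\theta)^2=\E_{\pi\sim\mu}\dH^2(\Pr^\pi_\theta,\Pr^\pi_{\theta^*})$. There are a dimension $D\le6M^2HS^4A^2(3+\log_2K)$, bounded Borel maps $w_h:\varTheta\to\mathbb R^D$, and functions $F^\pi_h$ on $\mathbb R^D$, for $h\in[H+1]$, with the following properties. Each $F_h^\pi$ is a finite sum of absolute values of linear forms, and for all $\theta\in\varTheta$,
\begin{align}
\|\Pr^\pi_\theta-\Pr^\pi_{\theta^*}\|_{\mathrm{TV}}&\le\sum_{h=1}^{H+1}F^\pi_h(w_h(\theta))&&\text{for all }\pi\in\varPi,\label{eq:out}\\
\sqrt{\E_{\pi\sim\mu}F^\pi_h(w_h(\theta))^2}&\le2H\big(72\kappa\,\eta(\theta)+1/K\big)&&\text{for all }h\in[H+1].\label{eq:in}
\end{align}
\end{lemma}

The regret involves the error of a sampled model under its own policy. The information gained involves its error under the policy of an independent sample. The next lemma, proved in Appendix \ref{app:index}, passes from one to the other.

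\begin{lemma}[Index Change]\label{lem:index}
For each $\pi\in\varPi$, let $F^\pi(w)=\sum_n|y_{\pi,n}^Tw|$ be a finite sum on $\mathbb R^D$. Let $(\pi,w)$ be a random pair with $w$ bounded, and let $\pi'$ be an independent copy of $\pi$. Then $\E F^\pi(w)\le\sqrt{D\,\E F^{\pi'}(w)^2}$.
\end{lemma}

The last lemma, proved in Appendix \ref{app:info}, bounds the total information.

\begin{lemma}\label{lem:info}
Given $\cD_k$, let $\theta^k$ be drawn from $\nu^k$ independently of $(\theta^*,\pi^k)$. Then
\[
\sum_{k=1}^K\E\,\dH^2\big(\Pr^{\pi^k}_{\theta^k},\Pr^{\pi^k}_{\theta^*}\big)\le4\beta,\qquad\beta:=1+HM(M+S^2A)\log\big(2HK\max\{S,M\}+1\big).
\]
\end{lemma}

\section{Conclusions}

A single hidden bit that the agent cannot influence costs only a polynomial factor in regret, however poorly it is observed, and posterior sampling achieves this without modification. A hidden mode that switches among three values already rules out polynomial regret. Two questions remain. One is whether unrestricted LMDPs with a fixed number $M\ge3$ of static contexts admit polynomial $\sqrt K$ regret. The other is the optimal dependence on $S$, $A$ and $H$ for two modes, for which we have no matching lower bound.

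\appendix

\section{Proof of the Index Change Lemma}\label{app:index}

Fix the signs by setting $y=\sum_n\mathrm{sgn}(y_{\pi,n}^Tw)\,y_{\pi,n}$. Then $y^Tw=F^\pi(w)$, and $|y^Tv|\le F^\pi(v)$ for every $v$. Let $(\pi',y')$ be an independent copy of $(\pi,y)$, and let $\Sigma=\E[ww^T]$, with pseudoinverse $\Sigma^\dagger$. Since $w$ lies in the range of $\Sigma$ almost surely, the Cauchy--Schwarz inequality gives
\[
\big(\E F^\pi(w)\big)^2\le\E[w^T\Sigma^\dagger w]\;\E[y^T\Sigma y]=\mathrm{rank}(\Sigma)\,\E\big[(w^Ty')^2\big]\le D\,\E F^{\pi'}(w)^2.
\]
This proves Lemma \ref{lem:index}. The number of terms in $F^\pi$ plays no role. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Let $L=H-1$, and let $\epsilon\in(0,\frac12]$ be chosen later. The modes are $z\in\{1,0,-1\}$. For $t\in[0,1]$, let $B(t)$ give them probabilities $(t/2,1-t,t/2)$. This law has mean $0$ and second moment $t$, and is affine in $t$. Set
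\[
b_1=B\big(\tfrac12+\epsilon\big),\qquad T_h(\cdot\mid z)=B\big(\tfrac{1+z}2\big).
\]
The visible state records the last action and a sign: $s_{h+1}=(a_h,y_h)\in\cA\times\{\pm1\}$. The unknown parameter is a word $\sigma$, uniform on $\cA^L$. For $h\le L$ define
\[
t_1=\tfrac12,\qquad t_{h+1}=\tfrac12+\tfrac18y_h\one\{a_h=\sigma_h\},\qquad\lambda_h=\frac{\one\{a_h=\sigma_h\}}{4t_h}\le\frac23.
\]
Given $\sigma$, both $t_h$ and $\lambda_h$ are functions of the site $x_h$. So the following are valid kernels:
\[
\Pr(y_h=y\mid x_h,z_h=z)=\begin{cases}\frac12(1+yz\lambda_h),&h\le L,\\[2pt] \frac12\big(1+y(z^2-t_H)\big),&h=H.\end{cases}
\]
Fix a surjection $\chi:\cA\to\{\pm1\}$. The only reward is $r_H=\one\{y_H=\chi(a_H)\}$.

\textbf{Claim:} Given the history up to $s_h$, the law of $z_h$ is $B(t_h+\epsilon_h)$, where $\epsilon_1=\epsilon$ and $\epsilon_{h+1}=y_h\lambda_h\epsilon_h/2$.

Suppose this holds at $h\le L$. Then $z_h$ has conditional mean zero, so $y_h$ is a fair coin. By Bayes' rule, the mean of $z_h$ after seeing $y_h$ is $y_h\lambda_h(t_h+\epsilon_h)$. Since $B$ is affine, the law of $z_{h+1}$ is $B$ evaluated at
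\[
\tfrac12+\tfrac12y_h\lambda_h(t_h+\epsilon_h)=t_{h+1}+\epsilon_{h+1},
\]
which proves the claim.

Thus $y_1,\dots,y_L$ are independent fair coins under every policy, and $y_H$ has conditional mean $\epsilon_H$. Since $8t_h\in\{3,4,5\}$, we have
\[
|\epsilon_H|=g(y_{1:L})\one\{a_{1:L}=\sigma\}\quad\text{for a function $g$ with}\quad5^{-L}\epsilon\le g\le3^{-L}\epsilon.
\]
A policy earns at most $\frac12+\frac12\E|\epsilon_H|$. Playing $\sigma$ and then guessing the sign of $\epsilon_H$ earns $\frac12+\frac12\E g$. Let $n_\sigma$ be the number of episodes with $a_{1:L}=\sigma$. The regret under $\sigma$ is then at least $\frac12\,5^{-L}\epsilon\,(K-\E_\sigma n_\sigma)$.

We finish with the change of measure of \citet{auer}. Let $\Pr_0$ be the law of the $K$ episodes when all signs, including $y_H$, are fair coins. Since $-\frac12\log(1-g^2)\le g^2$ for $g\le\frac12$, the chain rule gives $\mathrm{KL}(\Pr_0\|\Pr_\sigma)\le9^{-L}\epsilon^2\,\E_0n_\sigma$. By Pinsker's inequality, Jensen's inequality and $\sum_\sigma n_\sigma=K$,
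\[
\frac1{A^L}\sum_\sigma\E_\sigma n_\sigma\le\frac K{A^L}+K\sqrt{\frac{\epsilon^2K}{2(9A)^L}}.
\]
Take $\epsilon=\min\{\frac12,\sqrt{(9A)^L/(8K)}\}$. The right side is at most $3K/4$, so $\BReg(\phi,K)\ge5^{-L}\epsilon K/8$. The stated bound follows from $9/25\ge1/3$ and $8\sqrt8\le24$.

For the last assertion take $K=A^L$, where the bound equals $5^{-L}K/24$. Regret $(SAH)^CK^{1-c}$ would imply $A^{cL}\le24\cdot5^L(2A^2H)^C$. This fails when $L>2C/c$ is fixed and $A\to\infty$. \qed

\section{Proof of Regret Upper Bounds}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:lin}}\label{app:lin}

Throughout, $\E^\pi$ is expectation over $\tau\sim\Pr^\pi_{\theta^*}$, and $\bar\E$ also averages over $\pi\sim\mu$. Let $\cF_h$ be generated by $(s_1,a_1,\dots,s_h,a_h)$. Starred objects belong to $\theta^*$, while $\bT_h,\bP_x,\omega_x,\bL_x$ belong to $\theta$.

Let $b_h^*$ be the true conditional law of $z_h$ given $\cF_h$. The true prediction of $s_{h+1}$ is $q_h=\bP^*_{x_h}b^*_h$. Both are functions of the history that do not depend on $\pi$. Put $\bar q_h=q_h(s_{h+1})$, which is positive almost surely, and define
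\[
\bG_h=\frac1{\bar q_h}\,\mathrm{diag}\big(P_{x_h,m}(s_{h+1})\big)_{m\in[M]},\qquad u_1=b_1,\qquad u_{h+1}=\bT_h\bG_hu_h.
\]
Then $\one^Tu_h$ is the likelihood ratio of $\theta$ to $\theta^*$ on the history up to $s_h$. The belief of $\theta$ is $b_h=u_h/\one^Tu_h$; if $u_h=0$, let $b_h$ be uniform. Set
\[
\ell_h=\|u_h-b_h\|_1=|\one^Tu_h-1|,\qquad\delta_h=\|\bP_{x_h}b_h-q_h\|_1.
\]

\textbf{Quick Fact 1:} For every $\cF_h$-measurable vector $v$,
\[
\E^\pi\big[\|\bG_hv\|_1\mid\cF_h\big]\le\|v\|_1,\qquad
\E^\pi\big[\|(\bG_h-\bI)v\|_1\mid\cF_h\big]\le\max_m\|P_{x_h,m}-q_h\|_1\,\|v\|_1.
\]
Both follow by summing over the values of $s_{h+1}$ in the support of $q_h$. Also, $\bT_h$ does not increase $\ell_1$-norms.

\textbf{Quick Fact 2:} $\E^\pi\ell_h\le2\dH(\Pr_\theta^\pi,\Pr^\pi_{\theta^*})$ and $\E^\pi\delta_h^2\le16\dH^2(\Pr_\theta^\pi,\Pr^\pi_{\theta^*})$.

Indeed, $\E^\pi\ell_h$ is at most the $\ell_1$-distance between the two laws of the history. The second bound is Lemma \ref{lem:cond}. In both we use that taking marginals does not increase $\dH$.

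\medskip
\textbf{Step 1: Define an Additive Filter.}
For a site $x$ at step $h$, let $c_x=\bar\E[q_h\mid x_h=x]$. If this event has probability zero, let $c_x$ be uniform. The centers $c_x$ do not depend on $\theta$.

Let $C_x$ be the convex hull of the columns of $\bP_x$. Its $\ell_1$-diameter is $\omega_x$. Call $x$
\begin{itemize}
\item \emph{weak} if $\omega_x<1/K$;
\item \emph{remote} if it is not weak and the $\ell_1$-distance from $c_x$ to $C_x$ exceeds $\omega_x$;
\item \emph{active} otherwise.
\end{itemize}
For an active site, let $\rho_x$ be the power of two in $[3\omega_x,6\omega_x)$. It belongs to the set $\mathcal R$ of powers of two in $[3/K,8]$, and $|\mathcal R|\le3+\log_2K$. Define the gate $\gamma_h\in\{0,1\}$ to be $1$ exactly when $x_h$ is active and $\|q_h-c_{x_h}\|_1\le\rho_{x_h}$. The additive filter is
\begin{equation}\label{eq:filter}
\hat u_1=b_1,\qquad\hat u_{h+1}=\bT_h\big(\hat u_h+\gamma_h(\bG_h-\bI)\bL_{x_h}q_h\big),
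\end{equation}
where the gated term is read as zero if $\gamma_h=0$. Note that $\hat u_h$ is $\cF_h$-measurable. Its \emph{defects} are
\[
\zeta_h=\hat u_{h+1}-\bT_h\bG_h\hat u_h\quad(h\in[H]),\qquad\zeta_{H+1}=1-\one^T\hat u_{H+1}.
\]

\textbf{Step 2: Write the Defects as Linear Forms.}
Let $\varphi(\tau)$ be the vector whose coordinates are the constant $1$ and
\[
\one\{x_h=x,\ s_{h+1}=s',\ \|q_h-c_x\|_1\le\rho\}\;b_h^*(m)\;\bar q_h^{\,-j},
\]
over all sites $x=(h,s,a)$ and all $s'\in\cS$, $\rho\in\mathcal R$, $m\in[M]$, $j\in\{0,1\}$. It does not depend on $\theta$, and its dimension is $D_0\le3MHS^2A|\mathcal R|$. Unrolling \eqref{eq:filter},
\[
\hat u_{h+1}=\bT_h\cdots\bT_1b_1+\sum_{g=1}^h\bT_h\cdots\bT_g\,\gamma_g(\bG_g-\bI)\bL_{x_g}\bP^*_{x_g}b_g^*.
\]
The products $\bT_h\cdots\bT_g$ do not depend on the trajectory, because the agent cannot influence the mode. Hence each $\hat u_h$ equals $\varphi(\tau)$ multiplied by a matrix that depends on $\theta$ but not on $\tau$.

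For $h\in[H]$, let $\psi_h(\tau)$ stack the vectors $\one\{(s_h,a_h,s_{h+1})=e\}\,\bar q_h^{\,-j}\varphi(\tau)$ over $e\in\cS\times\cA\times\cS$ and $j\in\{0,1\}$. Let $\psi_{H+1}=\varphi$. Since $\bar q_h\bG_h$ is determined by $\theta$ and $(s_h,a_h,s_{h+1})$, we have
\[
\zeta_h=W_h(\theta)\psi_h(\tau)
\]
for a matrix $W_h(\theta)$ with at most $D:=2MS^2AD_0$ entries. These entries are Borel in $\theta$. They are bounded, because at an active site $\|\bL_xp\|_1\le1+4\kappa K$ for every distribution $p$.

Let $w_h(\theta)$ list the entries of $W_h(\theta)$, padded with zeros, and let $F_h^\pi(W)=\E^\pi\|W\psi_h\|_1$. This is a finite sum of absolute values of linear forms, and
\[
F^\pi_h(w_h(\theta))=\E^\pi\|\zeta_h\|_1.
\]

\textbf{Step 3: Bound the Total Variation Distance with the Defects.}
Let $e_h^\pi=\E^\pi\|\hat u_h-u_h\|_1$, so that $e_1^\pi=0$. By definition,
\begin{equation}\label{eq:def}
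\hat u_{h+1}-u_{h+1}=\zeta_h+\bT_h\bG_h(\hat u_h-u_h).
\end{equation}
Quick Fact 1 gives $e^\pi_{h+1}\le e^\pi_h+\E^\pi\|\zeta_h\|_1$. Therefore, for every policy,
\[
\|\Pr^\pi_\theta-\Pr^\pi_{\theta^*}\|_{\mathrm{TV}}=\E^\pi(1-\one^Tu_{H+1})_+\le\E^\pi|\zeta_{H+1}|+e^\pi_{H+1}\le\sum_{h=1}^{H+1}\E^\pi\|\zeta_h\|_1,
\]
which is \eqref{eq:out}.

\medskip
\textbf{Step 4: Bound the Defects with the Hellinger Distance.}
The same difference satisfies a second recursion:
\begin{equation}\label{eq:xi}
\hat u_{h+1}-u_{h+1}=\bT_h(\hat u_h-u_h+\xi_h),\qquad\xi_h:=(\bG_h-\bI)(\gamma_h\bL_{x_h}q_h-u_h).
\end{equation}

\textbf{Claim:} With $\bar\delta_h=\bar\E[\delta_h\mid x_h]$, almost surely under $\bar\E$,
\[
\E^\pi\big[\|\xi_h\|_1\mid\cF_h\big]\le2\ell_h+16\kappa\delta_h+\bar\delta_h+1/K.
\]

Write $x=x_h$. By Quick Fact 1, replacing $u_h$ with $b_h$ in $\xi_h$ costs at most $2\ell_h$, and what remains is at most
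\[
Q:=\max_m\|P_{x,m}-q_h\|_1\cdot\|\gamma_h\bL_xq_h-b_h\|_1.
\]
If $x$ is active, every point of $C_x$ is within $2\omega_x$ of $c_x$.

Suppose $\gamma_h=1$. The first factor of $Q$ is at most $2\omega_x+\rho_x\le8\omega_x$. By Assumption \ref{as:bal}, the second is $\|\bL_x(q_h-\bP_xb_h)\|_1\le2\kappa\delta_h/\omega_x$. The width cancels, and $Q\le16\kappa\delta_h$.

Suppose $\gamma_h=0$. The second factor is $1$, and $\bP_xb_h\in C_x$, so $Q\le\omega_x+\delta_h$. There are three cases.
\begin{itemize}
\item If $x$ is weak, then $\omega_x<1/K$.
\item If $x$ is active, then $\|q_h-c_x\|_1>3\omega_x$ and $\|\bP_xb_h-c_x\|_1\le2\omega_x$, so $\omega_x<\delta_h$.
\item If $x$ is remote, then $\bar\E[\bP_xb_h\mid x_h=x]$ is a point of $C_x$ within $\bar\delta_h$ of $c_x$, so $\omega_x<\bar\delta_h$.
\end{itemize}
This proves the claim.

For a function $f$ of the policy, write $\|f\|_\mu=\sqrt{\E_{\pi\sim\mu}f(\pi)^2}$. By Quick Fact 2 and Jensen's inequality, $\|\E^\pi\ell_h\|_\mu\le2\eta(\theta)$, and both $\|\E^\pi\delta_h\|_\mu$ and $\|\E^\pi\bar\delta_h\|_\mu$ are at most $(\bar\E\delta_h^2)^{1/2}\le4\eta(\theta)$. The claim gives
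\begin{equation}\label{eq:B}
\big\|\E^\pi\|\xi_h\|_1\big\|_\mu\le\Gamma:=72\kappa\,\eta(\theta)+1/K.
\end{equation}
By \eqref{eq:xi}, $\|e_h^\pi\|_\mu\le H\Gamma$ for all $h\le H+1$. By \eqref{eq:def} and Quick Fact 1, $\E^\pi\|\zeta_h\|_1\le e^\pi_{h+1}+e^\pi_h$ for $h\le H$. Also $\E^\pi|\zeta_{H+1}|\le e^\pi_{H+1}+\E^\pi\ell_{H+1}$. In both cases the norm $\|\cdot\|_\mu$ is at most $2H\Gamma$, which is \eqref{eq:in}. \qed

\subsection{Proof of Lemma \ref{lem:info}}\label{app:info}

Let $\bar\Pr_k=\int\Pr_\theta^{\pi^k}\,\mathrm d\nu^k(\theta)$. Given $(\cD_k,\pi^k)$, both $\theta^k$ and $\theta^*$ have law $\nu^k$. By the triangle inequality,
\[
\E\,\dH^2\big(\Pr^{\pi^k}_{\theta^k},\Pr^{\pi^k}_{\theta^*}\big)\le4\,\E\,\dH^2\big(\Pr^{\pi^k}_{\theta^*},\bar\Pr_k\big)\le4\,\E\,\mathrm{KL}\big(\Pr^{\pi^k}_{\theta^*}\|\bar\Pr_k\big)=4I(\theta^*;\tau^k\mid\cD_k,\pi^k),
\]
where $I$ is mutual information. By the chain rule, the sum over $k$ is at most $4I(\theta^*;\cD_{K+1})$.

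To bound this, let $L=2HK$. Round each probability vector $p\in\mathbb R^n$ in $\theta$ to the probability vector $\bar p$ proportional to $\lceil nLp\rceil$. Then $p\le(1+1/L)\bar p$, and $\bar p$ takes at most $(nL+1)^n$ values. Excluding $\bT_H$, the parameter $\theta$ has at most $HM(M+S^2A)$ entries. So the rounded parameter $\bar\theta$ lies in a set $\bar\varTheta$ with $\log|\bar\varTheta|\le\beta-1$.

A trajectory probability is a sum of products of $2H$ entries. Hence the law of $\cD_{K+1}$ under $\theta$ is at most $(1+1/L)^{2HK}\le e$ times its law under $\bar\theta$. Here we run the same algorithm under $\bar\theta$, defined arbitrarily on data of prior probability zero. Let $\mathbb Q$ be the uniform mixture of these laws over $\bar\varTheta$. Then
\[
I(\theta^*;\cD_{K+1})\le\E\,\mathrm{KL}\big(\mathrm{Law}(\cD_{K+1}\mid\theta^*)\,\|\,\mathbb Q\big)\le1+\log|\bar\varTheta|\le\beta.
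\]
This proves the lemma. \qed

\subsection{Proof of Theorems \ref{thm:two} and \ref{thm:bal}}\label{app:final}

Since $\tilde\theta^k$ and $\theta^*$ have the same law, and total rewards lie in $[0,H]$,
\[
\E\big[V^*_{\theta^*}-V^{\pi^k}_{\theta^*}\big]=\E\big[V^{\pi^k}_{\tilde\theta^k}-V^{\pi^k}_{\theta^*}\big]\le H\,\E\big\|\Pr^{\pi^k}_{\tilde\theta^k}-\Pr^{\pi^k}_{\theta^*}\big\|_{\mathrm{TV}}.
\]
Condition on $(\cD_k,\theta^*)$, so that $\tilde\theta^k\sim\nu^k$, and apply Lemma \ref{lem:lin} with $\mu$ the conditional law of $\pi^k$. Use \eqref{eq:out}, then Lemma \ref{lem:index} for each pair $(\pi^k,w_h(\tilde\theta^k))$, and then \eqref{eq:in}. The conditional expectation of the total variation distance is at most
\[
2H(H+1)\sqrt D\,\Big(72\kappa\sqrt{\E_{\theta\sim\nu^k}\eta(\theta)^2}+\frac1K\Big).
\]
The expectation of $\E_{\theta\sim\nu^k}\eta(\theta)^2$ is the $k$-th term in Lemma \ref{lem:info}. Summing over $k$ with the Cauchy--Schwarz inequality,
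\[
\BReg(\PS,K)\le2H^2(H+1)\sqrt D\,\big(144\kappa\sqrt{\beta K}+1\big).
\]
Substituting $D$ and $\beta$ proves Theorem \ref{thm:bal}. Theorem \ref{thm:two} follows by Lemma \ref{lem:two}. \qed

\section{An Auxiliary Result}

The following inequality is standard; we include its proof.

\begin{lemma}\label{lem:cond}
Let $p,p'$ be laws of a finite-valued pair $(X,Y)$, with conditional laws chosen arbitrarily where they are undefined. Then $\E_{X\sim p}\|p(\cdot|X)-p'(\cdot|X)\|_1^2\le16\dH^2(p,p')$.
\end{lemma}
\begin{proof}
Let $a_x=\|\sqrt{p(x,\cdot)}-\sqrt{p'(x,\cdot)}\|_2$, so that $\sum_xa_x^2=\dH^2(p,p')$. Two uses of the triangle inequality give
\[
\sqrt{p(x)}\,\dH\big(p(\cdot|x),p'(\cdot|x)\big)\le a_x+\big|\sqrt{p(x)}-\sqrt{p'(x)}\big|\le2a_x.
\]
Square, sum over $x$, and use that the $\ell_1$-distance is at most $2\dH$.
\end{proof}

\section{Learning with Many Independent Binary Modes}\label{app:many}

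Suppose there are $N$ independent two-mode chains, each with its own initial law and transition matrices. The transition at a site $x$ depends on one chain $i(x)$, and the assignment $i(\cdot)$ is part of the unknown parameter. The hidden state then takes $2^N$ values. An example is a restless bandit whose two-state arms evolve on their own and are seen through unknown noisy sensors. \citet{jung} analyzed posterior sampling for episodic restless bandits in which the state of a played arm is seen exactly.

\begin{proposition}
In this model, for any prior,
\[
\BReg(\PS,K)\le\Ot\Big(NH^5S^2A\sqrt{(N+S^2A)K}\Big).
\]
\end{proposition}

\begin{proof}
Given the history, the chains remain independent. We repeat Appendix \ref{app:lin} for each chain $i$ of $\theta$, with $\bG^i_h=\bG_h$ if $i(x_h)=i$ and $\bG_h^i=\bI$ otherwise. This defines $u^i_h,b_h^i,\ell^i_h,\hat u^i_h,\zeta^i_h,\xi_h^i$. Let $b_h^*$ be the true belief about the chain that $\theta^*$ assigns to $x_h$, so that $q_h=\bP^*_{x_h}b_h^*$ still holds. Let $\delta_h=\|\bP_{x_h}b_h^{i(x_h)}-q_h\|_1$. Steps 1 and 2 are unchanged, as is the bound on $\E^\pi\delta_h^2$.

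The likelihood ratio is now $\prod_i\one^Tu^i_{H+1}$. For nonnegative numbers, $(1-\prod_ia_i)_+\le\sum_i(1-a_i)_+$. So Step 3 bounds the total variation distance by the $N(H+1)$ terms $\E^\pi\|\zeta_h^i\|_1$.

In Step 4, $\xi^i_h=0$ when $i(x_h)\ne i$, and otherwise the claim holds as before with $\kappa=1$. Only the bound on $\ell^i_h$ changes. When $i(x_h)=i$, the mass $\one^Tu_h^i$ is multiplied by $R_h=(\bP_{x_h}b^i_h)(s_{h+1})/\bar q_h$; otherwise put $R_h=1$. We have
\[
\ell^i_{h+1}\le\ell^i_hR_h+|R_h-1|,\qquad\E^\pi[R_h\mid\cF_h]\le1,\qquad\E^\pi\big[|R_h-1|\mid\cF_h\big]\le\delta_h.
\]
Hence $\|\E^\pi\ell_h^i\|_\mu\le4H\eta(\theta)$, and \eqref{eq:B} holds with $\Gamma=(68+8H)\eta(\theta)+1/K$.

In Lemma \ref{lem:info}, take $L=(N+1)HK$ and include the $N^{HSA}$ assignments in $\bar\varTheta$. This gives $\beta=\Ot(H(N+S^2A))$. The argument of Appendix \ref{app:final} now yields regret $\mathcal O(NH^4\sqrt{D\beta K})$, as claimed.
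\end{proof}

\end{document}
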